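# Super-Submodular Games with Diminishing Returns Have the Fictitious Play Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fictitious Play is known to converge in nondegenerate bimatrix games with diminishing returns if both players regard strategies as complements, even in a merely ordinal sense. We ask what happens if one player regards them as complements and the other as substitutes. We prove that every bimatrix game with diminishing returns, strictly increasing differences for one player, and strictly decreasing differences for the other has the Fictitious Play property, in discrete and in continuous time and under any tie-breaking. These games form an open class whose members need not have a pure equilibrium or the best responses of a zero-sum game. The distance to equilibrium is $O(1/t)$ in continuous time and, in nondegenerate games, $O(1/\sqrt t)$ in discrete time. Discrete-time convergence extends to interval strategy sets with continuous marginal payoffs. The theorem has no ordinal version: Continuous-time Fictitious Play can cycle if a single player's differences condition is weakened to single crossing, or if a single player lacks diminishing returns. *JEL classification:* C72, D83.

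*Key words:* Fictitious Play; Learning Process; Diminishing Returns; Strategic Complements; Strategic Substitutes.

## 1 Introduction

Under Fictitious Play (Brown, 1949, 1951), each player keeps choosing best responses to the empirical distribution of her opponent's past moves. Shapley (1964) showed that the resulting beliefs can cycle forever, and the list of large classes of games in which they cannot is short. It comprises zero-sum games (Robinson, 1951), dominance solvable games (Milgrom and Roberts, 1991), weighted potential games (Monderer and Shapley, 1996), nondegenerate $2\times n$ games (Berger, 2005), and, with a tie-breaking rule, supermodular games with diminishing returns (Krishna, 1992). For the continuous-time process, Berger (2007) added nondegenerate ordinal potential games and nondegenerate quasi-supermodular games with diminishing returns. Berger (2008) treats the latter class in discrete time.

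The theorems of Krishna and Berger have two hypotheses, and attention has centered on whether diminishing returns can be dispensed with (Hahn, 1999, Berger, 2009). We look at the other hypothesis. In Berger's (2007) proof, diminishing returns make the players move in unit steps, and complementarity keeps such steps from closing up into a cycle. Reversing the order of one player's strategies shows that the proof also covers games in which both players regard strategies as substitutes. One sign pattern remains, in which player 1 wants to follow player 2 and player 2 wants to move away. Here the steps do close up into cycles. Does Fictitious Play converge nevertheless?

We call these games *super-submodular*. Matching Pennies is the smallest example. The pattern also arises in inspection problems, and in duopolies where one firm sets a price and the other a quantity (Singh and Vives, 1984). Monaco and Sabarwal (2016) study the equilibria of games with both complements and substitutes. Barthel and Hoffmann (2019) confine adaptive learning in such games between extremal serially undominated strategies, which gives convergence when the game is dominance solvable. We know of no general convergence theorem for Fictitious Play in this class.

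We show that in every super-submodular game with diminishing returns, every Fictitious Play process approaches equilibrium. No tie-breaking rule or nondegeneracy condition is needed. We also show that the passage from cardinal to ordinal hypotheses, which Berger carried out for supermodular games, is impossible here, even for one player.

The proof rescales each player's marginal payoffs, using weights taken from the *opponent's* marginal payoffs at an equilibrium. Two ingredients are borrowed. That such rescalings preserve best responses under diminishing returns goes back to Morris and Ui (2004). That a sum of maximal payoffs can serve as a Lyapunov function is the idea of the continuous-time proof for zero-sum games (Brown, 1949, Hofbauer, 1995, Harris, 1998). The new ingredient is the choice of weights. It produces a cancellation of the kind familiar from Volterra's function for predator-prey systems.

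Our results should be distinguished from those of Corchón and Mas-Colell (1996) and Ghosh (2026, Theorem 3.1). They prove convergence for two players who adjust scalar actions towards a best response to the opponent's *current action*, which is a system in the plane. In Fictitious Play the state is a pair of distributions, and our examples show that diminishing returns alone do not make it converge.

Section 2 fixes the terminology, and Section 3 constructs the rescaled game. Section 4 proves the main theorem and the rates of convergence. Section 5 treats interval strategy sets. Section 6 states the counterexamples, which are verified in Appendices A and B, and Section 7 closes with some remarks.

## 2 Notation and Definitions

### 2.1 Bimatrix Games and Marginal Payoffs

Let $(A,B)$ be an $n\times m$ bimatrix game with $n,m\ge2$. The pure strategy sets are $N=\{1,\dots,n\}$ and $M=\{1,\dots,m\}$, and the mixed strategy simplices are $S_n$ and $S_m$. Pure strategies are identified with unit vectors, and functions on $N$ or $M$ are extended linearly to mixed strategies. We write $BR_1,BR_2$ for the pure and $br_1,br_2$ for the mixed best response correspondences, and $br(x,y)=br_1(y)\times br_2(x)$. The set of Nash equilibria is $E$.

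The *marginal payoffs* of the two players are

$$f_e(j)=a_{e+1,j}-a_{ej}\quad(1\le e<n),\qquad g_k(i)=b_{i,k+1}-b_{ik}\quad(1\le k<m).$$

They determine all best responses, so we specify our examples by listing them. Put $x_{>e}=x_{e+1}+\dots+x_n$, and define $y_{>k}$ likewise. Then

$$x\cdot Ay=(Ay)_1+\sum_e x_{>e}\,f_e(y).\tag{1}$$

A game is *nondegenerate* if no column of $A$ and no row of $B$ contains two equal entries.

### 2.2 Super-Submodular Games and Diminishing Returns

**Definition 1** *(i) Player 1 has* increasing (decreasing) differences *if every $f_e(j)$ is strictly increasing (decreasing) in $j$. The same terms apply to player 2, with $g_k(i)$ as a function of $i$. A game is* super-submodular *(an SSMG) if player 1 has increasing and player 2 has decreasing differences.*

*(ii) A game is* quasi-super-submodular *if for all $i<i'$ and $j<j'$,*

$$a_{i'j}>a_{ij}\Rightarrow a_{i'j'}>a_{ij'}\qquad\text{and}\qquad b_{ij'}<b_{ij}\Rightarrow b_{i'j'}<b_{i'j}.$$

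The two *single crossing* conditions in (ii) are the ordinal versions of those in (i).

**Definition 2** *Player 1 has* diminishing returns *(DR) if $f_e(j)$ is strictly decreasing in $e$ for every $j$. Player 2 has DR if $g_k(i)$ is strictly decreasing in $k$ for every $i$. The game has DR if both players do.*

SSMGs with DR are defined by finitely many strict inequalities, so they form an open subset of $\mathbb R^{2nm}$. The next lemma combines observations of Krishna (1992) and Morris and Ui (2004). Its analogue for player 2 will be used as well.

**Lemma 3** *Let player 1 have DR. Then $x\in br_1(y)$ if and only if*

$$x_{>e}=1\ \text{ whenever } f_e(y)>0,\qquad x_{>e}=0\ \text{ whenever } f_e(y)<0.\tag{2}$$

*The set $BR_1(y)$ consists of one strategy or of two consecutive ones. Best responses do not change if each $f_e$ is multiplied by a constant $w_e>0$.*

*Proof.* For any positive weights, $\sum_e w_ex_{>e}f_e(y)\le\sum_e w_e\max\{f_e(y),0\}$, with equality exactly when (2) holds. Since $f_e(y)$ is strictly decreasing in $e$, the pure strategy $1+\#\{e:f_e(y)>0\}$ satisfies (2), and at most one $f_e(y)$ vanishes. All claims now follow from (1). □

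### 2.3 Fictitious Play

**Definition 4** *A* discrete-time process *is a sequence of beliefs $z(t)=(x(t),y(t))\in S_n\times S_m$, $t=1,2,\dots$, with*

$$(t+1)z(t+1)-tz(t)\in br(z(t)).$$

*A* continuous-time process *is a locally Lipschitz curve $z:[1,\infty)\to S_n\times S_m$ with*

$$\frac{d}{dt}\big(tz(t)\big)\in br(z(t))\quad\text{for almost all } t.\tag{3}$$

*A process* approaches equilibrium *if $\operatorname{dist}(z(t),E)\to0$.*

The left-hand sides are the strategies currently played. Initial beliefs are arbitrary, and ties may be broken in any way, also by mixing. Thus (3) is the version of Harris (1998).

Berger (2007) uses a narrower notion. A *Continuous-time Fictitious Play (CFP) path* is a continuous-time process in which pure strategies are played, with finitely many switches in every bounded time interval. A game has the *CFP property* (CFPP) if all its CFP paths approach equilibrium. Our convergence theorems for SSMGs hold for the wide notion, and our counterexamples use the narrow one.

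## 3 Two Lemmas on Rescaling

Throughout this section, $(A,B)$ is an SSMG with DR, and $(x^*,y^*)$ is a fixed Nash equilibrium. The first lemma singles out a marginal payoff "at the equilibrium" for each player.

**Lemma 5** *There are a strictly increasing function $\varphi$ on $M$ and a strictly decreasing function $\gamma$ on $N$ such that $\varphi(y^*)=\gamma(x^*)=0$ and, for all $e,j,k,i$,*

$$\operatorname{sgn}\big(f_e(j)-\varphi(j)\big)=\operatorname{sgn}f_e(y^*),\qquad \operatorname{sgn}\big(g_k(i)-\gamma(i)\big)=\operatorname{sgn}g_k(x^*).$$

*Proof.* By DR, $f_1>f_2>\dots>f_{n-1}$ pointwise. There are four cases.

- If $f_e(y^*)=0$ for some $e$, take $\varphi=f_e$.
- If $f_e(y^*)>0>f_{e+1}(y^*)$, take the convex combination of $f_e$ and $f_{e+1}$ that vanishes at $y^*$.
- If $f_1(y^*)<0$, take $\varphi=f_1-f_1(y^*)$.
- If $f_{n-1}(y^*)>0$, take $\varphi=f_{n-1}-f_{n-1}(y^*)$.

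In each case the signs are as claimed, and $\varphi$ is strictly increasing because every $f_e$ is. The function $\gamma$ is obtained from the $g_k$ in the same way. □

We now weight each player's steps by their effect on the opponent's marginal payoff. Put

$$w_e=\gamma(e)-\gamma(e+1)>0,\qquad v_k=\varphi(k+1)-\varphi(k)>0,$$

and define new payoff functions

$$\alpha(x,y)=\sum_e w_e\,f_e(y)\,(x_{>e}-x^*_{>e}),\qquad \beta(x,y)=\sum_k v_k\,g_k(x)\,(y_{>k}-y^*_{>k}).$$

By Lemma 3, the bimatrix game $(\alpha,\beta)$ has the same best responses as $(A,B)$. It is normalized so that $\alpha(x^*,y)=\beta(x,y^*)=0$ for all $x$ and $y$.

Let $I=BR_1(y^*)$ and $J=BR_2(x^*)$, and let

$$\mu(x,y)=\sum_{i\notin I}x_i+\sum_{j\notin J}y_j$$

be the weight placed outside these sets. The second lemma says that the new game is zero-sum on $I\times J$ and has a negative payoff sum everywhere else.

**Lemma 6** *If $\mu(x,y)=0$, then $\alpha(x,y)+\beta(x,y)=0$. Moreover, there is $\delta>0$ such that*

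$$\alpha(x,y)+\beta(x,y)+\delta\mu(x,y)\le0\qquad\text{for all }(x,y)\in S_n\times S_m.\tag{4}$$

*Proof.* Telescoping gives $\sum_ew_ex_{>e}=\gamma(1)-\gamma(x)$ and $\sum_kv_ky_{>k}=\varphi(y)-\varphi(1)$. Since $\gamma(x^*)=\varphi(y^*)=0$,

$$\sum_ew_e(x_{>e}-x^*_{>e})=-\gamma(x),\qquad\sum_kv_k(y_{>k}-y^*_{>k})=\varphi(y).$$

Hence

$$\begin{aligned}\alpha(x,y)&=-\gamma(x)\varphi(y)-\sum_ew_e\big(f_e(y)-\varphi(y)\big)(x^*_{>e}-x_{>e}),\\ \beta(x,y)&=+\gamma(x)\varphi(y)-\sum_kv_k\big(g_k(x)-\gamma(x)\big)(y^*_{>k}-y_{>k}).\end{aligned}\tag{5}$$

Consider the $e$-th term of the first sum, and apply Lemma 5 together with (2) for $x^*\in br_1(y^*)$.

- If $f_e(y^*)>0$, then $f_e(y)>\varphi(y)$ and $x^*_{>e}=1$. The term is nonnegative, and it vanishes only if $x_{>e}=1$.
- If $f_e(y^*)<0$, then $f_e(y)<\varphi(y)$ and $x^*_{>e}=0$. The term is nonnegative, and it vanishes only if $x_{>e}=0$.
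- If $f_e(y^*)=0$, the term vanishes.

By Lemma 3, the first sum is therefore nonnegative, and it is zero exactly when $x\in br_1(y^*)$. Likewise, the second sum is nonnegative, and it is zero exactly when $y\in br_2(x^*)$.

Adding the two lines of (5) cancels the products $\gamma(x)\varphi(y)$. So $\alpha+\beta$ is zero where $\mu=0$ and negative elsewhere. Choose $\delta>0$ with $\alpha(i,j)+\beta(i,j)\le-2\delta$ for all $(i,j)\notin I\times J$. As $\mu\le2$, inequality (4) holds at all pure profiles. Its left-hand side is affine in $x$ and in $y$, so it holds everywhere. □

## 4 Fictitious Play in Super-Submodular Games with Diminishing Returns

Keeping the notation of Section 3, define

$$W(x,y)=\max_{i\in N}\alpha(i,y)+\max_{j\in M}\beta(x,j)+\delta\mu(x,y).$$

All three terms are nonnegative, the first two because $\alpha(x^*,y)=\beta(x,y^*)=0$.

**Lemma 7** *$W$ vanishes exactly on $E$. The set $E$ is a convex polytope, and there is $C_0$ with $\operatorname{dist}(z,E)\le C_0W(z)$ for all $z\in S_n\times S_m$.*

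*Proof.* At an equilibrium, $W=\alpha+\beta+\delta\mu$, which is nonpositive by (4). Conversely, let $W(x,y)=0$. Then both maxima are zero, so $\alpha(x,y)\le0$ and $\beta(x,y)\le0$. Also $\mu(x,y)=0$, so $\alpha(x,y)+\beta(x,y)=0$ by Lemma 6. Hence both payoffs equal their maxima, and $(x,y)\in E$.

It follows that $E$ is cut out of $S_n\times S_m$ by the linear inequalities $\alpha(i,y)+\beta(x,j)+\delta\mu(x,y)\le0$, whose largest violation at $(x,y)$ is $W(x,y)$. By Hoffman (1952), the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation. □

**Lemma 8** *If a locally Lipschitz curve $z$ in $S_n\times S_m$ satisfies (3) on a subinterval of $(0,\infty)$, then $tW(z(t))$ is nonincreasing there.*

*Proof.* The functions $h_i(t)=t\alpha(i,y(t))$ and $h(t)=\max_ih_i(t)$ are locally Lipschitz. Take a time at which they and $z$ are differentiable and (3) holds, and let $(p,q)$ be the derivative of $tz(t)$. Then $\dot h_i=\alpha(i,q)$.

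If $i\in BR_1(y(t))$, the nonnegative function $h-h_i$ vanishes at $t$, so $\dot h=\dot h_i$. Since $p$ is supported on $BR_1(y(t))$, averaging gives $\dot h=\alpha(p,q)$. The same argument applies to player 2, and $\mu$ is linear. Thus for almost all $t$,

$$\frac{d}{dt}\big(tW(z(t))\big)=\alpha(p,q)+\beta(p,q)+\delta\mu(p,q)\le0$$

by (4). □

We can now prove the main result.

**Theorem 9** *Let $(A,B)$ be an SSMG with DR, degenerate or not.*

*(i) There is a constant $C$ such that every continuous-time process satisfies $\operatorname{dist}(z(t),E)\le C/t$ for all $t\ge1$. In particular, the game has the CFPP.*

*(ii) Every discrete-time process approaches equilibrium.*

*Proof.* Part (i) follows from Lemmas 7 and 8, with $C=C_0\max W$.

For (ii) we use the usual limiting argument (cf. Harris, 1998, Benaïm et al., 2005). Let $z(t_r)\to\bar z$ with $t_r\to\infty$. Put $Z(0)=0$ and $Z(t)=tz(t)$ for $t=1,2,\dots$, and interpolate linearly. The curves $s\mapsto Z(t_rs)/t_r$ on $[0,1]$ have a common Lipschitz constant, so a subsequence converges uniformly to a Lipschitz curve $\hat Z$. For $s>0$ put $\hat z(s)=\hat Z(s)/s\in S_n\times S_m$. Then $\hat z(1)=\bar z$.

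Fix $s\in(0,1)$. A pure strategy that is not a best response at $\hat z(s)$ is not a best response at nearby beliefs either. So for some $\varepsilon>0$ and all large $r$ in the subsequence, it is not used between the rounds $t_r(s-\varepsilon)$ and $t_r(s+\varepsilon)$. The corresponding coordinate of $\hat Z$ is then constant near $s$. Each player's coordinates of $\hat Z$ are nondecreasing and sum to $s$. Hence $\hat z$ satisfies (3) on $(0,1]$.

By Lemma 8, $W(\bar z)\le s\max W$ for every $s\in(0,1]$. So $W(\bar z)=0$, and $\bar z\in E$. □

Nondegeneracy gives a rate in discrete time as well.

**Theorem 10** *A nondegenerate SSMG with DR has a unique Nash equilibrium $z^*$, and every discrete-time process satisfies $|z(t)-z^*|=O(1/\sqrt t)$. If $z^*$ is pure, every process plays $z^*$ from some time on.*

*Proof.* By nondegeneracy and Lemma 3, an equilibrium is either pure and strict, or has supports $\{e,e+1\}$ and $\{k,k+1\}$. Such a pair of supports carries at most one equilibrium, because $f_e(k)\ne f_e(k+1)$ and $g_k(e)\ne g_k(e+1)$. So $E$ is finite, and being convex it is a single point $z^*=(x^*,y^*)$. By Theorem 9, all beliefs converge to $z^*$. If $z^*$ is pure, it is eventually the only best response, and the distance is $O(1/t)$.

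Otherwise $I=\{e,e+1\}$ and $J=\{k,k+1\}$. From some round on, all marginal payoffs other than $f_e$ and $g_k$ have the same nonzero signs at $z(t)$ as at $z^*$, so play stays in $I\times J$. Put $U=tf_e(y(t))$, $V=tg_k(x(t))$, and $u^+=\max\{u,0\}$. For these rounds,

$$L(t):=t\max_i\alpha(i,y(t))+t\max_j\beta(x(t),j)=w_e(U^+-x^*_{>e}U)+v_k(V^+-y^*_{>k}V).$$

Since $x^*_{>e}$ and $y^*_{>k}$ lie in $(0,1)$, $L$ is bounded above and below by positive multiples of $|U|+|V|$.

Let $K$ bound the change of $U$, $V$ and $L$ in one round. Suppose that a round leaves $\operatorname{sgn}U$ and $\operatorname{sgn}V$ unchanged. Then the strategies $(p,q)$ just played are still best responses, and $L$ changes by $\alpha(p,q)+\beta(p,q)=0$.

Choose $c>0$ such that $\max\{|U|,|V|\}>cKL$ whenever $L>0$. During the $\lfloor cL(t)\rfloor$ rounds after $t$, one of $U$ and $V$ keeps a nonzero sign, so one player repeats a pure strategy. The other of the two variables then moves monotonically, and its sign changes at most twice.

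Now cut time into consecutive blocks, a block starting at $t$ having length $\max\{1,\lfloor cL(t)\rfloor\}$. Within a block, $L$ never exceeds $L(t)+2K$. So $L^2$ grows by at most $4KL(t)+4K^2$, which is at most a constant times the length of the block. Summing over blocks gives $L(t)=O(\sqrt t)$.

Thus $f_e(y(t))$ and $g_k(x(t))$ are $O(1/\sqrt t)$, while $\mu(z(t))=O(1/t)$. As $f_e(k)\ne f_e(k+1)$ and $g_k(e)\ne g_k(e+1)$, the claim follows. □

These games are not covered by the classes listed in the Introduction. Consider

$$f_1=(-1,2,4),\quad f_2=(-2,1,3),\qquad g_1=(3,1,-1),\quad g_2=(1,-2,-3).$$

This is a nondegenerate $3\times3$ SSMG with DR. Every strategy is the unique best response to some belief, and the only equilibrium is $x^*=(0,\frac12,\frac12)$, $y^*=(\frac13,\frac23,0)$. As there is no pure equilibrium, the game is not an ordinal potential game, not quasi-supermodular, and not dominance solvable.

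Nor does it have the best responses of a zero-sum game. Such a game would have the same indifference sets, so its marginal payoffs would be nonzero multiples $w'_ef_e$ and $v'_kg_k$. The zero-sum property would require

$$w'_e\,[f_e(k+1)-f_e(k)]=v'_k\,[g_k(e)-g_k(e+1)]\qquad(e,k=1,2).$$

But the brackets on the left form a matrix of rank one, and those on the right a matrix of rank two.

Berger (2007, Theorem 19) proved the CFPP for nondegenerate quasi-supermodular games with DR. These include the nondegenerate games with DR in which both players have increasing differences. Reversing the order of one player's strategies preserves DR and reverses the direction of the differences of both players. Together with Theorem 9, this covers all four sign patterns.

**Corollary 11** *A nondegenerate game with DR has the CFPP whenever each player has either increasing or decreasing differences.*

Inequality (4) also has a static consequence. (Ui, 2008, uses weighted marginal payoffs for a similar purpose in smooth concave games.)

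**Corollary 12** *In an SSMG with DR, the marginals of every correlated equilibrium form a Nash equilibrium.*

*Proof.* Let $\pi$ be a correlated equilibrium with marginals $x$ and $y$. Correlated equilibria depend only on best responses, so $\pi$ is also a correlated equilibrium of $(\alpha,\beta)$. Therefore $\mathbb E_\pi\alpha\ge\max_i\alpha(i,y)$ and $\mathbb E_\pi\beta\ge\max_j\beta(x,j)$. By (4), $W(x,y)\le\mathbb E_\pi[\alpha+\beta+\delta\mu]\le0$. □

## 5 Fictitious Play with Interval Strategy Sets

Let the players choose $\xi,\eta\in[0,1]$. Suppose that their payoffs $a(\xi,\eta)$ and $b(\xi,\eta)$ are continuous, with continuous marginal payoffs $f=\partial a/\partial\xi$ and $g=\partial b/\partial\eta$. In discrete-time Fictitious Play, $(\xi_1,\eta_1)$ is arbitrary, $\xi_{t+1}$ maximizes $\sum_{s\le t}a(\cdot,\eta_s)$, and $\eta_{t+1}$ maximizes $\sum_{s\le t}b(\xi_s,\cdot)$. Here even the actions converge.

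**Theorem 13** *Suppose that $f$ is strictly decreasing in $\xi$ and strictly increasing in $\eta$, and that $g$ is strictly decreasing in both variables. Then the game has a unique pure equilibrium $(\xi^*,\eta^*)$, and $(\xi_t,\eta_t)\to(\xi^*,\eta^*)$ for every initial move.*

*Proof.* By strict concavity, the best response to a probability measure on $[0,1]$ is unique. By the maximum theorem it is continuous for weak convergence, and by compactness it is uniformly continuous. In particular, a pure equilibrium $(\xi^*,\eta^*)$ exists. Consecutive empirical distributions differ by $O(1/t)$ in total variation, so

$$\xi_{t+1}-\xi_t\to0,\qquad\eta_{t+1}-\eta_t\to0.\tag{6}$$

Put $\varphi(\eta)=f(\xi^*,\eta)-f(\xi^*,\eta^*)$ and $\gamma(\xi)=g(\xi,\eta^*)-g(\xi^*,\eta^*)$. If $u>\xi^*$, then $\xi^*<1$ and hence $f(\xi^*,\eta^*)\le0$, so that $f(u,\eta)<\varphi(\eta)$. In the same way, $f(u,\eta)>\varphi(\eta)$ if $u<\xi^*$. The analogous inequalities hold for $g$ and $\gamma$.

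Both $-\gamma$ and $\varphi$ are continuous and strictly increasing. The oriented Stieltjes integrals

$$\alpha(\xi,\eta)=\int_{\xi^*}^{\xi}f(u,\eta)\,d(-\gamma)(u),\qquad\beta(\xi,\eta)=\int_{\eta^*}^{\eta}g(\xi,u)\,d\varphi(u)$$

are therefore continuous. They satisfy $\alpha\le-\gamma(\xi)\varphi(\eta)$, strictly if $\xi\ne\xi^*$, and $\beta\le\gamma(\xi)\varphi(\eta)$, strictly if $\eta\ne\eta^*$. So $\alpha+\beta$ is negative except at $(\xi^*,\eta^*)$, where it is zero.

The sum $\sum_{s\le t}f(u,\eta_s)$ is positive for $u<\xi_{t+1}$ and negative for $u>\xi_{t+1}$. Hence $\xi_{t+1}$ also maximizes $\sum_{s\le t}\alpha(\cdot,\eta_s)$, and the maximum is nonnegative because $\alpha(\xi^*,\cdot)=0$. The same holds for player 2. Put $L_0=0$ and

$$L_t=\sum_{s\le t}\big[\alpha(\xi_{t+1},\eta_s)+\beta(\xi_s,\eta_{t+1})\big]\ge0.$$

Since $\xi_t$ and $\eta_t$ maximize the sums up to $t-1$, (6) gives

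$$L_t-L_{t-1}\le\alpha(\xi_{t+1},\eta_t)+\beta(\xi_t,\eta_{t+1})=(\alpha+\beta)(\xi_t,\eta_t)+o(1).$$

Summing, we find that the time average of the nonpositive numbers $(\alpha+\beta)(\xi_t,\eta_t)$ tends to zero. So the empirical distributions converge weakly to the point masses at $\xi^*$ and $\eta^*$, and their best responses converge to $(\xi^*,\eta^*)$. Uniqueness follows because a process started at a pure equilibrium stays there. □

## 6 Cycles under Weaker Hypotheses

The proof of Theorem 9 uses cardinal information. The weights $w_e$ and $v_k$ are differences of marginal payoffs, and single crossing does not make them positive. This is not a defect of the method.

**Theorem 14** *The CFPP fails for*

*(i) a nondegenerate $3\times3$ SSMG in which player 1 has DR, and*

*(ii) a nondegenerate $3\times4$ quasi-super-submodular game with DR in which player 2 has decreasing differences.*

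*Proof.* See Appendix A.

Exchanging the players and reversing one strategy order maps SSMGs to SSMGs. So in Theorem 9 neither player's DR can be dropped, and neither player's differences condition can be replaced by single crossing. If both differences conditions are made ordinal, the failure can be robust.

**Theorem 15** *There is a nonempty open set of nondegenerate $4\times4$ quasi-super-submodular games with DR, in each of which CFP fails to approach equilibrium from a nonempty open set of initial beliefs.*

*Proof.* See Appendix B.

## 7 Discussion

For nondegenerate games with DR, the direction in which each player responds to her opponent turns out to be irrelevant for the CFPP, provided that differences are monotone. The reason for convergence does depend on it. With aligned incentives, Berger (2007) shows that play runs out of improvement steps, and ordinal assumptions suffice. With opposed incentives, play may rotate forever while the beliefs spiral inwards. Whether they do is a cardinal matter, as Theorems 14 and 15 show.

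Our weights are tailored to a single opponent with ordered strategies, and we have no extension to more players or to multidimensional strategy sets. We have also not determined the discrete-time rate of convergence in degenerate games.

## A Proof of Theorem 14

Define the *scores* $U_e(t)=tf_e(y(t))$ and $V_k(t)=tg_k(x(t))$. While $(i,j)$ is played, $U_e$ changes at the rate $f_e(j)$ and $V_k$ at the rate $g_k(i)$. With or without DR, row $i$ is the unique best response if $U_e>0$ for $e<i$ and $U_e<0$ for $e\ge i$. The same sign test applies to columns.

Each example consists of a number $\lambda>1$ and a list of phases $(i_r,j_r)$ with durations $\tau_r$. We start at time $t_0=\sum_r\tau_r/(\lambda-1)$ with

$$t_0z(t_0)=\frac1{\lambda-1}\sum_r\tau_r\,(i_r,j_r).$$

After the last phase the time is $\lambda t_0$ and the beliefs are again $z(t_0)$. Suppose that every phase passes the sign test in its interior. Then repeating the list with durations multiplied by $\lambda,\lambda^2,\dots$ yields a CFP path, after a change of time unit that makes $t_0=1$.

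This path returns to $z(t_0)$ infinitely often. In both examples $x(t_0)$ uses all three rows, so $z(t_0)\notin E$ by Lemma 3. Since scores are affine in time during a phase, the sign test can be read off from the tables, which give the scores at the end of each phase.

(i) Take $\lambda=4$ and

$$f_1=(-20,2,34),\quad f_2=(-51,-3,30),\qquad g_1=(45,-8,-9),\quad g_2=(18,16,-90).$$

The game is a nondegenerate SSMG, and $f_1>f_2$. The starting point is $t_0=49$, $t_0x=\frac13(43,81,23)$, $t_0y=(22,16,11)$.

| Play | Duration | $U_1$ | $U_2$ | $V_1$ | $V_2$ |
|---|---|---|---|---|---|
| start | | −34 | −840 | 360 | 0 |
| (1,3) | 1 | 0 | −810 | 405 | 18 |
| (2,3) | 27 | 918 | 0 | 189 | 450 |
| (3,3) | 5 | 1088 | 150 | 144 | 0 |
| (3,2) | 16 | 1120 | 102 | 0 | −1440 |
| (3,1) | 2 | 1080 | 0 | −18 | −1620 |
| (2,1) | 54 | 0 | −2754 | −450 | −756 |
| (1,1) | 10 | −200 | −3264 | 0 | −576 |
| (1,2) | 32 | −136 | −3360 | 1440 | 0 |

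(ii) Take $\lambda=10$ and

$$f_1=(-30,-489,520,8),\qquad f_2=(-35,-490,511,7),$$

$$g_1=(175,105,-175),\quad g_2=(130,104,-195),\quad g_3=(125,15,-200).$$

The game has DR, and player 2 has decreasing differences. Player 1's payoff falls strictly with her strategy in columns 1 and 2 and rises strictly in columns 3 and 4, which gives single crossing. Player 2's payoff is strictly monotone along each row, so the game is nondegenerate. The starting point is $t_0=22/3$, $t_0x=\frac19(34,10,22)$, $t_0y=\frac19(34,12,13,7)$.

| Play | Duration | $U_1$ | $U_2$ | $V_1$ | $V_2$ | $V_3$ |
|---|---|---|---|---|---|---|
| start | | −8 | −42 | 350 | 130 | 0 |
| (1,4) | 1 | 0 | −35 | 525 | 260 | 125 |
| (2,4) | 5 | 40 | 0 | 1050 | 780 | 200 |
| (3,4) | 1 | 48 | 7 | 875 | 585 | 0 |
| (3,3) | 3 | 1608 | 1540 | 350 | 0 | −600 |
| (3,2) | 2 | 630 | 560 | 0 | −390 | −1000 |
| (3,1) | 16 | 150 | 0 | −2800 | −3510 | −4200 |
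| (2,1) | 5 | 0 | −175 | −2275 | −2990 | −4125 |
| (1,1) | 13 | −390 | −630 | 0 | −1300 | −2500 |
| (1,2) | 10 | −5280 | −5530 | 1750 | 0 | −1250 |
| (1,3) | 10 | −80 | −420 | 3500 | 1300 | 0 |

In both tables every phase passes the sign test. □

## B Proof of Theorem 15

We exhibit a cycle and show that it attracts. Testing stability through the spectrum of a linear return map is a standard method; see Krishna and Sjöström (1998) and Biggar and Papadimitriou (2026). Let

$$f_1=(-4,-63,84,10),\quad f_2=(-5,-65,65,5),\quad f_3=(-10,-84,63,4),\qquad g_k(i)=f_k(5-i).$$

The game has DR. Player 1's marginal payoffs are negative in columns 1 and 2 and positive in columns 3 and 4. Player 2's are positive in rows 1 and 2 and negative in rows 3 and 4. So this game and all nearby games are nondegenerate, quasi-super-submodular, and have DR.

Since $f_e(5-j)=-f_{4-e}(j)$, the map

$$\sigma(U_1,U_2,U_3;V_1,V_2,V_3)=(V_1,V_2,V_3;-U_3,-U_2,-U_1)$$

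takes score paths to score paths, replacing the play $(i,j)$ by $(j,5-i)$. Also, $\sigma^4$ is the identity.

Start at $t_0=8$ with $t_0x=\frac1{15}(56,28,22,14)$ and $t_0y=\frac1{15}(28,44,41,7)$. The first three phases are as follows.

| Play | Duration | $U_1$ | $U_2$ | $U_3$ | $V_1$ | $V_2$ | $V_3$ |
|---|---|---|---|---|---|---|---|
| start | | 42 | −20 | −91 | 98 | 40 | 0 |
| (2,4) | 4 | 82 | 0 | −75 | 434 | 300 | 252 |
| (3,4) | 3 | 112 | 15 | −63 | 245 | 105 | 0 |
| (3,3) | 1 | 196 | 80 | 0 | 182 | 40 | −84 |

If $\omega$ denotes the initial score vector, the last line is $2\sigma\omega$. Hence after twelve phases the scores are $16\omega$, and all four rows and columns have been played. At every switch exactly one score vanishes. It crosses zero at a nonzero rate, which is determined by the opponent's unique best response. So the continuation is unique.

For initial scores near $\omega$ in the hyperplane $V_3=0$, the same three phases occur. Their durations are $4s$, $3s$ and $c$, where

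$$s=-U_2/20,\qquad c=-(U_3+28s)/63.$$

Following them and then applying $\sigma^{-1}$ gives the linear map

$$Q(U_1,U_2,U_3,V_1,V_2)=(84c,\ -V_2-65s+65c,\ -V_1-147s+63c,\ U_1+70s+84c,\ 15s+65c).$$

We have $Q\omega=2\omega$, and the return map for all twelve phases is $Q^4$. Eliminating $U_1,V_1,V_2$ from the eigenvalue equation for an eigenvalue $\zeta$ leaves

$$(4\zeta^2-13\zeta-3)\,s+13(\zeta-1)\,c=0,$$

$$(4\zeta^3-21\zeta^2-10\zeta)\,s+3(\zeta+1)(3\zeta^2-4)\,c=0.$$

The determinant of this system is 36 times the characteristic polynomial of $Q$, and it equals

$$(\zeta-2)(36\zeta^4-61\zeta^3+11\zeta^2-40\zeta-18).$$

Both roots of $36\zeta^2-61\zeta+11$ lie in $(0,2)$. On the circle $|\zeta|=2$ its modulus is therefore at least its value at $2$, which is $33$. Thus

$$|\zeta^2(36\zeta^2-61\zeta+11)|\ge132>98\ge|40\zeta+18|$$

on this circle. By Rouché's theorem, all four roots of the quartic factor satisfy $|\zeta|<2$. So $16$ is a simple and strictly dominant eigenvalue of $Q^4$.

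Because the switches are transversal and occur one at a time, every nearby game has a return map through the same twelve phases, defined on a fixed cone around $\omega$. This map is linear and close to $Q^4$. It has a simple dominant eigenvalue near $16$, with an eigenvector near $\omega$. A sufficiently narrow cone around $\omega$ is therefore attracted to the ray of this eigenvector without leaving the domain of the return map.

All beliefs close to the belief in the middle of the first phase above lead into this narrow cone. From these initial beliefs, CFP runs through the twelve phases forever. The lengths of the periods grow asymptotically geometrically, and each strategy takes up a share of each period that is bounded away from zero. The beliefs at the ends of the periods thus stay bounded away from the boundary of $S_4\times S_4$. By Lemma 3, every equilibrium lies on that boundary. □
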